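# Convergence of Gradient Manipulation in Multi-Task Learning: An Exact Criterion and the Failure of PCGrad Beyond Two Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient manipulation methods train one model on $K$ tasks by reweighting the task gradients at every step. Their convergence has been studied through sufficient conditions, and for the widely used PCGrad the unconditional guarantee stops at two tasks. We give an exact criterion for rules whose nonnegative weights depend continuously on the Gram matrix of the gradients. It comes from the analysis of conflict-avoidant actor-critic, which measures the progress of changing weights against one fixed weighting of the tasks. Let $m(\epsilon)$ be the best progress per unit distance that a fixed weighting can certify. We prove that, for small step length $\beta$ and objective gap $\Delta$, the worst-case number of steps to an $\epsilon$-accurate Pareto stationary point is asymptotically $\Delta/(\beta m(\epsilon))$ when $m(\epsilon)>0$, and that no bound of order $\Delta/\beta$ exists otherwise. If the rule can decrease every fixed weighting, then it can be trapped forever, from an open set of initial points, in a region with no Pareto stationary point. This happens to PCGrad for every $K\ge3$, with exact gradients and arbitrary projection orders. With random orders, PCGrad also fails on three explicit strongly concave objectives in $\mathbb R^4$.

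## I. Introduction

In multi-task learning and multi-task reinforcement learning (MTRL), one parameter vector must serve several objectives:

$$\max_{\theta\in\mathbb R^d}\ J(\theta):=(J^1(\theta),\dots,J^K(\theta)).\tag{1}$$

The task gradients may point in opposing directions, so many algorithms recompute the task weights at each step. Examples are MGDA [2], [3], PCGrad [4], CAGrad [5] and Nash-MTL [6]. The basic requirement on such a method is that it approach Pareto stationary points, where no direction improves all tasks to first order.

For PCGrad this requirement has been verified for two tasks. With more tasks, the analysis in [4] assumes that the update stays well aligned with the total gradient. The update is known to be able to harm a task once $K\ge3$ [7]. A harmful step does not rule out convergence, however, because some other potential function might still increase. To our knowledge, it has remained open whether PCGrad converges for $K\ge3$, even with exact gradients and concave objectives.

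Wang et al. [1] analyzed an actor-critic method that follows the conflict-avoidant (CA) direction. Although its weights change, their proof tracks the objective $\bar\lambda^\top J$ for one fixed $\bar\lambda$. They compare the update with this fixed weighting for a surrogate family of biased gradients, and then transfer the result to the true gradients. One might expect so simple a potential to miss many convergent methods. This leads to the question:

*Which gradient manipulation rules converge on all smooth problems, and is PCGrad one of them?*

The difficulty is the necessary condition. Gradient configurations on which a rule behaves badly are easy to find. They must then be assembled into actual gradient fields, along a region that the rule cannot leave.

### A. Contributions

**An exact convergence criterion.** We turn the argument of [1] into a quantity attached to each rule, its margin, and prove that the resulting bound cannot be improved for any single-valued rule (Theorems 1 and 2). We also prove that a rule has a trap, stable under small gradient errors, exactly when its margin is negative (Theorem 3).

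**Conflict avoidance is necessary.** A symmetric single-valued rule is free of traps if and only if it never decreases the average objective to first order at a nonstationary point. If it is also invariant under rescaling of the tasks, it is free of traps if and only if it never harms any task at such a point (Corollary 2).

**The convergence question for PCGrad.** Two-task PCGrad has a finite-time guarantee under biased gradients, while PCGrad has a trap for every $K\ge3$ (Theorem 4). Strong concavity does not restore convergence (Theorem 5).

## II. Related works

**Convergence of gradient manipulation.** Guarantees for individual rules appear in [3]–[7]. Fixed weightings serve as potentials for stochastic MGDA-type methods in [9], [10], and [1] extends this approach to non-vanishing bias. Recent refinements for stochastic MGDA include [11], [12]. General sufficient alignment conditions are studied in [13], and angle conditions are classical for one objective [14]. Theorem 1 is an elementary result of this kind. Our contribution is its converse.

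**Negative results.** Zhou et al. [8] showed that sampling noise can make MGDA, PCGrad and CAGrad fail. Our examples use exact gradients, for which MGDA and CAGrad converge. Kurin et al. [15] questioned the practical advantage of these methods over uniform weights. Boudou et al. [16] studied the expansivity and instability of non-affine aggregation, and Letcher [17] proved nonconvergence in differentiable games. These results do not determine which rules reach Pareto stationarity.

**Geometric tools.** An alternative between monotone functions and recurrence goes back to Sullivan's work on cone fields [18]. Our auxiliary circle variable is inspired by convex integration [19]. We choose a metric first and then apply Nash's embedding theorem [20], a device that Tao used for potential-well dynamics [21]. Our exit-time estimate is a standard drift argument [22].

## III. Problem formulation

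**Notations.** Let $\Lambda$ be the probability simplex in $\mathbb R^K$. Gradients are the columns of a matrix $G=[g_1,\dots,g_K]$, with Gram matrix $\Gamma=G^\top G$. Put

$$\|w\|_\Gamma=\sqrt{w^\top\Gamma w}=\|Gw\|,\qquad \mu(\Gamma)=\min_{\lambda\in\Lambda}\|\lambda\|_\Gamma,\qquad \Omega=\{\Gamma\succeq0:\mu(\Gamma)>0\}.$$

We write $\mu(\theta)$ when $G=\nabla J(\theta)$. A point is $\epsilon$-accurate Pareto stationary if $\mu(\theta)\le\epsilon$, and Pareto stationary if $\mu(\theta)=0$. (The accuracy in [1] is measured by $\mu^2$.) Smooth means $C^\infty$.

**Definition 1 (Rule).** A rule assigns to each $\Gamma\in\Omega$ a nonempty set $\mathcal W(\Gamma)\subset\mathbb R^K_+\setminus\{0\}$, such that the graph of $\mathcal W$ over every compact subset of $\Omega$ is compact. Its directions are $\varrho=Gw$ with $w\in\mathcal W(G^\top G)$. The rule is *single-valued* if $\varrho$ is unique for every $G$.

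Every continuous map from $\Omega$ to $\mathbb R^K_+\setminus\{0\}$ is a rule. Three examples will recur.

- The *CA direction* takes $\mathcal W(\Gamma)=\arg\min_{\lambda\in\Lambda}\|\lambda\|_\Gamma$.
- The *normalized sum* is $\varrho=\sum_kg_k/\|g_k\|$.
- *PCGrad* starts from $v_i=g_i$, visits each $j\ne i$ once, and performs
$$v_i\leftarrow v_i+\frac{\max\{-\langle v_i,g_j\rangle,0\}}{\|g_j\|^2}\,g_j.$$
It outputs $\varrho=\sum_iv_i$. For fixed visiting orders, the weights are at least one and are continuous in $\Gamma$ wherever the gradients are nonzero. We let $\mathcal W(\Gamma)$ contain the weights for all orders. In [4] the orders are random.

**Definition 2 (Margin).** For $\epsilon\ge0$, let

$$m^-(\epsilon)=\max_{\lambda\in\Lambda}\ \inf_{\mu(\Gamma)>\epsilon}\ \min_{w\in\mathcal W(\Gamma)}\frac{\lambda^\top\Gamma w}{\|w\|_\Gamma}.\tag{2}$$

Define $m^+(\epsilon)$ in the same way, with the minimum over $w$ replaced by a maximum. For a single-valued rule the two agree, and we write $m(\epsilon)$.

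The ratio in (2) is the derivative of $\lambda^\top J$ along the unit update direction. The maximum over $\lambda$ is attained by upper semicontinuity, and its value may be $-\infty$. The essential feature of (2) is that $\lambda$ is chosen before the gradients.

To allow for errors, let $D_\eta(\theta)$ be the set of vectors $\widehat Gw+e$ such that each column of $\widehat G-\nabla J(\theta)$ has norm at most $\eta$, $w\in\mathcal W(\widehat G^\top\widehat G)$, and $\|e\|\le\eta$. Thus $D_0(\theta)$ is the set of exact directions.

**Definition 3 (Trap).** A rule has a trap if there are smooth objectives on some $\mathbb R^d$, a compact set $N$ with nonempty interior, and $\eta,\bar\beta>0$ such that $\min_N\mu>\eta$ and

$$\theta+\beta\varrho\in N\qquad\text{for all }\theta\in N,\ \varrho\in D_\eta(\theta),\ 0\le\beta\le\bar\beta.$$

A run that enters a trap stays uniformly nonstationary under every schedule of sufficiently small steps.

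## IV. Main Results

We first fix an algorithmic template. We then characterize its convergence for general rules and apply the result to PCGrad.

### A. Algorithm design

> **Algorithm 1: Gradient manipulation with rule $\mathcal W$**
>
> **Input:** $\theta_0$, step length $\beta$, accuracy $\epsilon$. For $t=0,1,\dots$:
> 1. Obtain gradient estimates $\widehat G_t$ and set $\Gamma_t=\widehat G_t^\top\widehat G_t$.
> 2. If $\mu(\Gamma_t)\le\epsilon$, return $\theta_t$.
> 3. Choose any $w_t\in\mathcal W(\Gamma_t)$ and set $\varrho_t=\widehat G_tw_t$.
> 4. Set $\theta_{t+1}=\theta_t+\beta\varrho_t/\|\varrho_t\|$.

The normalization makes iteration counts comparable across rules. Traps apply with or without it, since $\|\varrho_t\|$ is bounded away from zero on a trap.

### B. Theoretical analysis

#### 1) Assumptions

**Assumption 1 (Smoothness and gap).** For every $k$, $\nabla J^k$ is $L$-Lipschitz and $\sup J^k-J^k(\theta_0)\le\Delta$.

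**Assumption 2 (Gradient error).** Each column of $\widehat G_t-\nabla J(\theta_t)$ has norm at most $\eta$.

In an actor-critic method, $\eta$ collects the sampling, critic and function approximation errors. It need not vanish.

#### 2) Analysis for general rules

**Theorem 1.** *Under Assumptions 1 and 2, suppose $m^-(\epsilon)>\eta+L\beta/2$. Then Algorithm 1 returns a point with $\mu(\theta)\le\epsilon+\eta$ after at most*

$$\frac{\Delta}{\beta\,(m^-(\epsilon)-\eta-L\beta/2)}$$

*updates.*

For single-valued rules, the next theorem shows that no other analysis gives a better leading constant.

**Theorem 2.** *Fix a rule, $\epsilon,\Delta>0$, and $m'>\max\{m^+(\epsilon),0\}$. There are smooth compactly supported objectives and a point $\theta_0$ satisfying Assumption 1 for some $L$, with the following property. For every sufficiently small $\beta$, every run of Algorithm 1 with exact gradients has $\mu(\theta_t)>\epsilon$ for all $t\le\Delta/(\beta m')$.*

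**Corollary 1.** *Fix a single-valued rule and $\epsilon>0$. Call $C$ valid if, on every problem satisfying Assumption 1, Algorithm 1 with exact gradients stops within $C\Delta/\beta$ updates for all sufficiently small $\beta$. A valid constant exists if and only if $m(\epsilon)>0$. In that case the infimum of the valid constants is $1/m(\epsilon)$.*

A negative margin causes permanent failure.

**Theorem 3.** *A rule has a trap if and only if $m^+(0)<0$. In that case, for every $d\ge d_K:=(K+1)(3K+14)/2$, there is a trap in $\mathbb R^d$ on which the task gradients are linearly independent. The objectives can be taken to be the discounted returns of $K$ single-state Markov decision processes that share a smooth policy.*

Call a single-valued rule *symmetric* if relabeling the tasks leaves $\varrho$ unchanged. Call it *scale-invariant* if multiplying the gradients by separate positive numbers leaves $\varrho/\|\varrho\|$ unchanged.

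**Corollary 2.** *A symmetric rule has no trap if and only if $\langle\sum_kg_k,\varrho\rangle\ge0$ whenever $G^\top G\in\Omega$. A symmetric scale-invariant rule has no trap if and only if $\langle g_k,\varrho\rangle\ge0$ for every $k$ and every such $G$.*

Table I applies these results. Every rule has $m^+(\epsilon)\le\epsilon$, so the CA direction has the largest possible margin.

**Table I.** Margins and traps of common rules.

| Rule | Result |
|---|---|
| CA direction, Nash-MTL | $m(\epsilon)=\epsilon$ |
| CAGrad with parameter $c<1$ | $m^-(\epsilon)\ge\sqrt{1-c^2}\,\epsilon$ |
| PCGrad, $K=2$ | $m(\epsilon)\ge\epsilon/2$ |
| PCGrad, $K\ge3$ | has a trap |
| Normalized sum, $K\ge3$ | has a trap |

#### 3) Analysis for PCGrad

**Theorem 4.**

1. *Let $K=2$, and let Assumptions 1 and 2 hold with $\eta\le\epsilon/8$. Algorithm 1 with PCGrad and $\beta=\epsilon/(4L)$ returns a point with $\mu(\theta)\le9\epsilon/8$ within $16L\Delta/\epsilon^2$ updates.*
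2. *For every $K\ge3$, PCGrad has a trap.*

The trap holds for every sequence of projection orders, so neither randomizing nor optimizing the order avoids it. Its objectives are not concave. The last result addresses the concave setting, which corresponds to the convex losses of [4].

**Theorem 5.** *There are three smooth, strongly concave objectives on $\mathbb R^4$ with Lipschitz gradients, and a compact set $N$ with nonempty interior and $\min_N\mu>0$, such that the following holds. Run $\theta_{t+1}=\theta_t+\beta_t\varrho_t$, where $\varrho_t$ is the PCGrad direction with exact gradients and fresh uniformly random orders. For each $\theta_0$ in the interior of $N$, there are $c,\bar\beta>0$ such that*

$$\Pr(\theta_t\notin N\text{ for some }t\le T)\le3\sum_{t<T}e^{-c/\beta_t}\tag{3}$$

*for every $T$ and every deterministic nonincreasing sequence $0<\beta_t\le\bar\beta$.*

With a constant step $\beta$, escape therefore takes time exponential in $1/\beta$ with high probability. With $\beta_t=\beta(t+1)^{-a}$ and $0<a\le1$, the probability of ever leaving $N$ tends to zero as $\beta\to0$.

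## V. Proof sketch (Theorem 3)

Suppose that $m^+(0)<0$. We want to keep the vector $u$ of objective values in a ball while the gradients remain independent.

**Step 1 (Opposing each weighting):** The rule changes $u$ at velocity $\Gamma w$. For each outward normal of the ball, some Gram matrix makes this velocity point inward. Finitely many matrices suffice.

**Step 2 (Switching between matrices):** The right matrix may not be a continuous function of $u$. We place the matrices on a loop $\Gamma(\varphi)$ and make $\varphi$ an additional coordinate.

**Step 3 (A corrected barrier):** We perturb $\|u\|^2/2$ so that its $\varphi$-derivative vanishes only where the current matrix points inward. Everywhere else, fast motion in $\varphi$ decreases the barrier.

**Step 4 (Realizing the gradients):** We choose a Riemannian metric for which the coordinates $u^k$ have Gram matrix $\Gamma(\varphi)$ and produce the required motion in $\varphi$.

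**Step 5 (Returning to Euclidean space):** We embed the manifold isometrically and subtract half the squared distance to it from every objective. Nonnegative weights then pull the iterates toward the manifold.

Theorem 2 uses the same construction with a barrier that is allowed to grow slowly.

## VI. Conclusion

The fixed-weighting argument used for conflict-avoidant actor-critic gives the exact small-step worst-case complexity of every single-valued rule in our class. When that argument fails strictly, the rule can be trapped. PCGrad passes this test for two tasks and fails it for three or more. Our criterion does not cover rules that keep a memory, read the objective values, or act coordinatewise. Our strongly concave example is for $K=3$.

## Appendix A: Notations and lemmas

We write $\mathbb T=\mathbb R/\mathbb Z$ and $|w|_1=\sum_kw_k$. We use two classical results.

**Nash's theorem [20].** Every compact smooth Riemannian manifold of dimension $n$ without boundary has a smooth isometric embedding in $\mathbb R^{n(3n+11)/2}$.

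**Tubular neighborhoods.** Let $\mathcal M\subset\mathbb R^d$ be a compact smooth submanifold without boundary. For some $r_0>0$, the nearest-point projection $\Pi$ is smooth on $\{\operatorname{dist}(\cdot,\mathcal M)<r_0\}$ and constant along normal segments. At points of $\mathcal M$, its derivative is the orthogonal projection onto the tangent space. With $n(\theta)=\theta-\Pi(\theta)$, we have $\nabla(\|n\|^2/2)=n$.

**Lemma 1.** *Let $Y$ be compact with $\mu>0$ on $Y$. Let $E(\theta,\varrho)$ be continuous, and negative for all $\theta\in Y$ and $\varrho\in D_0(\theta)$. Then there is $\kappa>0$ such that $E(\theta,\varrho)\le-\kappa$ whenever $\operatorname{dist}(\theta,Y)\le\kappa$ and $\varrho\in D_\kappa(\theta)$.*

*Proof.* Otherwise there are violations $(\theta_j,\widehat G_j,w_j,e_j)$ for $\kappa=1/j$. Along a subsequence, $\theta_j\to\theta\in Y$, $\widehat G_j\to\nabla J(\theta)$ and $e_j\to0$. By Definition 1, a further subsequence of $w_j$ converges to an admissible weight at $\theta$. The limiting direction lies in $D_0(\theta)$ and has $E\ge0$, a contradiction. ∎

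**Lemma 2.** *Let $X$ be compact with $\mu>0$ on $X$. Let $V$ be smooth near $X$, with $V\le0$ on $X$. Suppose $\langle\nabla V(\theta),\varrho\rangle<0$ whenever $\theta\in X$, $V(\theta)=0$ and $\varrho\in D_0(\theta)$. Then there are $\eta,\bar\beta>0$ such that $V(\theta+\beta\varrho)\le0$ for all $\theta\in X$, $\varrho\in D_\eta(\theta)$ and $0\le\beta\le\bar\beta$.*

*Proof.* By Lemma 1 and compactness, there are $\eta,\kappa>0$ such that $\langle\nabla V,\varrho\rangle\le-\kappa$ for $\theta\in X\cap\{V\ge-\kappa\}$ and $\varrho\in D_\eta(\theta)$. For small $\eta$, the sets $D_\eta(\theta)$ are uniformly bounded on $X$. Hence $V(\theta+\beta\varrho)\le-\beta\kappa+C\beta^2$ if $V(\theta)\ge-\kappa$, and $V(\theta+\beta\varrho)\le-\kappa+C\beta$ otherwise. Both bounds are nonpositive for small $\beta$. ∎

**Lemma 3.** *If $\xi\in\mathbb R^K$ has a negative entry and $\epsilon\ge0$, there is $\Gamma$ with $\mu(\Gamma)>\epsilon$ and $\xi^\top\Gamma w<0$ for every nonzero $w\ge0$.*

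*Proof.* Choose $a$ with all entries greater than $\epsilon$ and $\xi^\top a<0$. For $\Gamma=aa^\top$ we have $\mu(\Gamma)=\min_ka_k$ and $\xi^\top\Gamma w=(\xi^\top a)(a^\top w)<0$. ∎

**Lemma 4.** *Let $V_1,\dots,V_n$ be smooth on $\mathbb R^d$, and let $N=\{\max_iV_i\le0\}$ be compact. Let $A$ be a continuous vector field on $N$ with $\langle\nabla V_i,A\rangle<0$ on $N\cap\{V_i=0\}$. Suppose $\theta_{t+1}=\theta_t+\beta_t\varrho_t$, where, while $\theta_t\in N$, the directions are uniformly bounded and have conditional mean $A(\theta_t)$. If $\max_iV_i(\theta_0)<0$, there are $c,\bar\beta>0$ such that, for deterministic nonincreasing steps $0<\beta_t\le\bar\beta$, the probability of leaving $N$ by time $T$ is at most $n\sum_{t<T}e^{-c/\beta_t}$.*

*Proof.* Choose $\kappa>0$ such that $V_i(\theta_0)\le-\kappa$ and $\langle\nabla V_i,A\rangle\le-\kappa$ on $N_i=N\cap\{V_i>-\kappa\}$. For small $\bar\beta$, a step from $N$ changes $V_i$ by at most $C\beta_t\le\kappa/2$. From $N_i$, the conditional mean of this change is at most $-\kappa\beta_t/2$.

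Suppose the first exit has $V_i>0$, and let $t$ be the last earlier time with $V_i(\theta_t)\le-\kappa$. Then $V_i(\theta_{t+1})\le-\kappa/2$, and the iterates lie in $N_i$ from time $t+1$ until the exit.

Fix $i$ and $t$, and put $\gamma=\beta_t^{-1}\min\{1/C,\kappa/(2C^2)\}$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the process $e^{\gamma V_i(\theta_s)}$, started at $s=t+1$ and stopped on leaving $N_i$, is a supermartingale. From a value at most $e^{-\gamma\kappa/2}$, it reaches $1$ with probability at most $e^{-\gamma\kappa/2}$. A union bound over $i$ and $t$ finishes the proof. ∎

## Appendix B: Realizing prescribed Gram matrices

**Proposition 1.** *Fix a rule, $\epsilon,m\ge0$, $R,\tau>0$ and $d\ge d_K$. Let $V_0:\mathbb R^K\to\mathbb R$ be smooth, and let $S\subset Q=[-R,R]^K$ be nonempty and compact. Suppose that for each $u\in S$ there is $\Gamma$ with $\mu(\Gamma)>\epsilon$ and*

$$\nabla V_0(u)^\top\Gamma w<m\|w\|_\Gamma\qquad\text{for all }w\in\mathcal W(\Gamma).\tag{4}$$

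*Then there are an open set $O\subset\mathbb R^d$ and smooth maps $J,u:O\to\mathbb R^K$ and $V,H:O\to\mathbb R$ such that $X=\{\theta\in O:u(\theta)\in Q,\ H(\theta)\le0\}$ is compact and the following hold.*

*(a) Some $\theta_0\in X$ has $u(\theta_0)=J(\theta_0)=0$ and $H(\theta_0)<0$.*

*(b) On $X$, we have $J^k\le u^k$, $|V-V_0\circ u|\le\tau$ and $\mu>\epsilon$, and the task gradients are linearly independent.*

*(c) For $\theta\in X$ and $\varrho\in D_0(\theta)$, we have $\langle\nabla H,\varrho\rangle<0$ if $H(\theta)=0$, and $\langle\nabla V,\varrho\rangle<m\|\varrho\|$ if $u(\theta)\in S$.*

*Proof.* **Step 1 (A loop of matrices).** By Definition 1, inequality (4) persists when $\Gamma$ is replaced by $\Gamma+tI$ with small $t>0$. We may therefore take each matrix positive definite. For fixed $\Gamma$, (4) holds on an open set of points $u$. Choose finitely many such sets $U_j$ covering $S$, with matrices $\Gamma_j$. Choose smooth $a_j\ge0$, compactly supported in $U_j$, with $\sum_ja_j=1$ on $S$.

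Take disjoint closed arcs $I_j\subset\mathbb T$ of positive length. Let $\Gamma(\varphi)$ be a smooth loop in the convex hull of the $\Gamma_j$ that equals $\Gamma_j$ on $I_j$. Each $\Gamma(\varphi)$ is positive definite. Also $\mu(\Gamma(\varphi))>\epsilon$, because $\mu^2$ is concave.

**Step 2 (The barrier).** Let $b_j\ge0$ be smooth and supported in $I_j$, with integral one. Let $B_j$ be a periodic antiderivative of $b_j-1$, and put

$$h(u,\varphi)=\sum_ja_j(u)B_j(\varphi).$$

For $u\in S$ we have $\partial_\varphi h=\sum_ja_j(u)b_j(\varphi)-1$. If this vanishes, then $u\in U_j$ and $\varphi\in I_j$ for some $j$, so (4) holds with $\Gamma=\Gamma(\varphi)$.

On the compact set $Z=\{(u,\varphi,w):u\in S,\ w\in\mathcal W(\Gamma(\varphi))\}$, consider

$$E_C=\nabla V_0(u)^\top\Gamma(\varphi)w-m\|w\|_{\Gamma(\varphi)}-C|w|_1(\partial_\varphi h)^2.$$

The relatively open sets $\{E_C<0\}$ increase with $C$. They cover $Z$, by the preceding observation and because $|w|_1>0$. Hence $E_C\le-\kappa$ on $Z$ for some $C,\kappa>0$.

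Choose $s>0$ so small that $s|h|\le\tau$ everywhere and $s|\partial_uh^\top\Gamma(\varphi)w|<\kappa$ on $Z$. Put $\widetilde V=V_0+sh$.

**Step 3 (The metric).** Let $p=-(C/s)\,\partial_\varphi h$. Give $\mathbb R^K\times\mathbb T$ the Riemannian metric whose inverse matrix in the coordinates $(u,\varphi)$ is

$$\begin{pmatrix}\Gamma(\varphi)&p\mathbf 1\\ p\mathbf 1^\top&1+p^2\,\mathbf 1^\top\Gamma(\varphi)^{-1}\mathbf 1\end{pmatrix}.$$

This matrix is positive definite, since the Schur complement of $\Gamma(\varphi)$ is $1$. Its entries are the inner products of the Riemannian gradients of the coordinates.

Thus $\varrho=\sum_kw_k\operatorname{grad}u^k$ has length $\|w\|_{\Gamma(\varphi)}$. It changes $u$ at rate $\Gamma(\varphi)w$ and changes $\varphi$ at rate $p|w|_1$. On $Z$ it follows that

$$d\widetilde V(\varrho)-m\|\varrho\|=E_C+s\,\partial_uh^\top\Gamma(\varphi)w<0.\tag{5}$$

**Step 4 (The embedding).** Let $Q'=(-R-1,R+1)^K$, and regard $Q'\times\mathbb T$ as part of a large torus of dimension $K+1$. By a partition of unity, the torus has a smooth metric that agrees with ours on $Q'\times\mathbb T$. Embed it isometrically in $\mathbb R^d$ by Nash's theorem.

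Let $O$ be the part of its tubular neighborhood that projects into $Q'\times\mathbb T$. Extend $u$ to $O$ by composing with $\Pi$. For $0<r<r_0$, define

$$J^k=u^k-\tfrac12\|n\|^2,\qquad V=\widetilde V\circ\Pi,\qquad H=\tfrac12(\|n\|^2-r^2).$$

The set $X$ is the closed normal disc bundle of radius $r$ over $Q\times\mathbb T$, so it is compact. Statement (a) and the first two inequalities of (b) are immediate.

Where $n=0$, the Euclidean gradients of $J^k$ and $V$ are the Riemannian gradients of $u^k$ and $\widetilde V$. At those points the Gram matrix is $\Gamma(\varphi)$, and (5) holds if $u\in S$. Continuity and Lemma 1 now give the rest of (b) and the second statement of (c), once $r$ is small.

Finally, $u^k$ is constant along normal segments, so $\langle n,\nabla J^k\rangle=-\|n\|^2$. Where $H=0$, this gives $\langle\nabla H,\varrho\rangle=-|w|_1r^2<0$. ∎

## Appendix C: Convergence analysis for general rules

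### A. Proof of Theorem 1

We follow the argument of [1]. Let $\bar\lambda$ attain the maximum in (2). At each update, the definition of the margin applies to the estimated gradients, so

$$\Big\langle\nabla J(\theta_t)\bar\lambda,\frac{\varrho_t}{\|\varrho_t\|}\Big\rangle\ge\Big\langle\widehat G_t\bar\lambda,\frac{\varrho_t}{\|\varrho_t\|}\Big\rangle-\eta\ge m^-(\epsilon)-\eta.$$

Each update therefore increases $\bar\lambda^\top J$ by at least $\beta(m^-(\epsilon)-\eta-L\beta/2)$. The total increase is at most $\Delta$, which bounds the number of updates.

For every $\lambda\in\Lambda$, the norms $\|\widehat G_t\lambda\|$ and $\|\nabla J(\theta_t)\lambda\|$ differ by at most $\eta$. So do their minima, and the output has $\mu\le\epsilon+\eta$. ∎

### B. Proofs of Theorem 2 and Corollary 1

Choose $m$ with $\max\{m^+(\epsilon),0\}<m<m'$, and $R$ with $\Delta m/m'<R<\Delta$. Choose $\alpha,\tau>0$ such that

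$$R':=\alpha\log(2K)+3\tau+\Delta m/m'<R.$$

Let $V_0(u)=\alpha\log\sum_k(e^{u^k/\alpha}+e^{-u^k/\alpha})$. Then $V_0(u)\ge\|u\|_\infty$, $V_0(0)=\alpha\log(2K)$ and $\|\nabla V_0\|_1\le1$.

We check (4) on $S=Q$. If $\nabla V_0(u)$ has a negative entry, use Lemma 3. Otherwise $\nabla V_0(u)=a\lambda$ with $a\in[0,1]$ and $\lambda\in\Lambda$. Since $m>m^+(\epsilon)$, some $\Gamma$ with $\mu(\Gamma)>\epsilon$ satisfies $\lambda^\top\Gamma w<m\|w\|_\Gamma$ for all admissible $w$. As $m>0$, this implies (4).

Apply Proposition 1. Multiply the objectives by a smooth $[0,1]$-valued cutoff that equals one near $X$ and has compact support in $O\cap\{\max_kJ^k<\Delta\}$. The resulting objectives on $\mathbb R^d$ satisfy Assumption 1.

We show by induction that $\theta_t\in X$ and $\|u(\theta_t)\|_\infty\le R'$ for $t\le\Delta/(\beta m')$. This holds at $t=0$. Suppose it holds before time $t$. For small $\beta$, the next step stays in $O$ and keeps $u$ in $Q$. It also keeps $H\le0$, by Lemma 2 and the positive lower bound on $\|\varrho\|$ over $X$. Thus $\theta_t\in X$.

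By (c), each step so far has increased $V$ by at most $m\beta+C\beta^2$. If $C\beta\Delta/m'\le\tau$, then

$$\|u(\theta_t)\|_\infty\le V(\theta_t)+\tau\le\alpha\log(2K)+2\tau+t(m\beta+C\beta^2)\le R'.$$

This completes the induction. Since $\mu>\epsilon$ on $X$, Theorem 2 follows.

For Corollary 1, if $m(\epsilon)>0$, Theorem 1 shows that every $C>1/m(\epsilon)$ is valid. Theorem 2 shows that a valid $C$ is at least $1/m'$ for every $m'>\max\{m(\epsilon),0\}$. ∎

### C. Proof of Theorem 3

*A nonnegative margin excludes traps.* Suppose $m^+(0)\ge0$, with maximizer $\bar\lambda$, and suppose $N$ is a trap. Put $f=\bar\lambda^\top J$. At each $\theta\in N$, some exact direction has nonnegative inner product with $\nabla f$. Adding $e=\eta\nabla f/\|\nabla f\|$ gives $\varrho\in D_\eta(\theta)$ with

$$\langle\nabla f,\varrho\rangle\ge\eta\min_N\mu>0.$$

These directions are bounded on $N$. For a small constant step, $f$ therefore increases by a fixed positive amount at every iteration while the iterates remain in $N$. This contradicts the compactness of $N$.

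*A negative margin gives a trap.* Suppose $m^+(0)<0$. Take

$$V_0(u)=\tfrac12(\|u\|^2-1),\quad S=\{\tfrac12\le\|u\|^2\le\tfrac32\},\quad \epsilon=m=0,\quad R=2,\quad\tau=\tfrac14.$$

If $u\in S$ has a negative entry, Lemma 3 gives (4). Otherwise, (4) follows by applying $m^+(0)<0$ to $\lambda=u/|u|_1$.

Apply Proposition 1 and put $N=X\cap\{V\le0\}$. This set is compact and contains $\theta_0$ in its interior. On $N$ we have $\|u\|^2\le3/2$, so small steps from $N$ stay in $O$ and keep $u$ in $Q$. On $N\cap\{V=0\}$ we have $u\in S$. By (c), Lemma 2 applies on $N$ to both $V$ and $H$. After multiplying the objectives by a cutoff that equals one near $N$ and has compact support in $O$, we obtain a trap. The gradients are independent on it by (b).

*Realization in MTRL.* Choose $B\ge1$ with $|J^k|\le B$ for all $k$. Use one state, actions $0,\dots,K$, and the discount factor $\gamma=1-1/(4KB)$. Task $k$ pays one for action $k$ and zero otherwise. Set

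$$\pi_\theta(k)=(1-\gamma)(J^k(\theta)+2B),\qquad k=1,\dots,K,$$

and give the remaining probability to action $0$. Every probability is at least $1/(4K)$, so $\log\pi_\theta$ has bounded derivatives of each order. The return of task $k$ is $J^k+2B$, which has the same gradient as $J^k$. ∎

### D. Proof of Corollary 2 and the entries of Table I

For a symmetric rule, the function of $\lambda$ maximized in (2) is concave and invariant under permutations. It is therefore maximized at the uniform weights, and Theorem 3 gives the first statement. Under scale invariance, that condition becomes $\sum_kc_k\langle g_k,\varrho\rangle\ge0$ for all positive $c_1,\dots,c_K$. This holds exactly when every $\langle g_k,\varrho\rangle$ is nonnegative. ∎

Taking all gradients equal, with norm decreasing to $\epsilon$, shows that $m^+(\epsilon)\le\epsilon$ for every rule. The entries other than PCGrad follow as below.

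- The CA direction satisfies $\langle g_k,\varrho\rangle\ge\|\varrho\|^2=\mu\|\varrho\|$.
- Nash-MTL solves $(\Gamma w)_k=1/w_k$. Thus $\|w\|_\Gamma=\sqrt K\ge\mu|w|_1$, and $K^{-1}\sum_k1/w_k\ge K/|w|_1\ge\mu\sqrt K$. The ratio in (2) is at least $\mu$ for uniform $\lambda$.
- CAGrad keeps $\varrho$ within $c\|\bar g\|$ of the average gradient $\bar g$. The cosine between them is at least $\sqrt{1-c^2}$, and $\|\bar g\|\ge\mu$.
- For the normalized sum, take unit gradients with $g_2=\dots=g_K$ at angle $150^\circ$ to $g_1$. Then $\mu>0$ and $\langle g_1,\varrho\rangle=1-(K-1)\sqrt3/2<0$ for $K\ge3$. Apply Corollary 2.

## Appendix D: Analysis for PCGrad

We identify the plane with $\mathbb C$ and write $\mathrm e(a)$ for the unit vector at angle $a$.

### A. Proof of Theorem 4

*Two tasks.* Use $\lambda=(1/2,1/2)$. If $\langle g_1,g_2\rangle\ge0$, the ratio in (2) equals $\|g_1+g_2\|/2\ge\mu$.

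Otherwise $v_1\perp g_2$, $v_2\perp g_1$ and $\langle v_i,g_i\rangle=\|v_i\|^2$. Each $v_i$ is a nonnegative combination of the gradients with total weight at least one, so $\|v_i\|\ge\mu$. The ratio is

$$\frac{\|v_1\|^2+\|v_2\|^2}{2\|v_1+v_2\|}\ge\frac{\|v_1\|+\|v_2\|}{4}\ge\frac\mu2.$$

Hence $m(\epsilon)\ge\epsilon/2$, and Theorem 1 gives the first claim.

*Three or more tasks.* Fix $\lambda\in\Lambda$, and relabel the tasks so that $\lambda_1>0$. Take

$$g_1=a\,\mathrm e(0),\qquad g_2=\mathrm e(150^\circ),\qquad g_3=\mathrm e(210^\circ),$$

with $a>0$. Let the other gradients be orthonormal and perpendicular to this plane. They do not affect $v_1$.

Projecting $g_1$ against $g_2$ gives $(a/2)\,\mathrm e(60^\circ)$. This conflicts with $g_3$, and the next projection gives $(a/4)\,\mathrm e(120^\circ)$. The opposite order gives the mirror image. In both cases $\langle g_1,v_1\rangle=-a^2/8$. Since $\|v_i\|\le1$ for $i\ge2$, for all orders we have

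$$\langle G\lambda,\varrho\rangle=-\lambda_1a^2/8+O(a),$$

which is negative for large $a$.

There are finitely many orders, and each gives a continuous map of the nonzero gradients. The inequality therefore survives a small perturbation in $\mathbb R^K$ that makes the gradients independent, so that $\Gamma\in\Omega$. As $\lambda$ was arbitrary and the maximum in (2) is attained, $m^+(0)<0$. Theorem 3 gives a trap. ∎

### B. Proof of Theorem 5

Identify $\mathbb R^4$ with $\mathbb C^2$, index the tasks by $k=0,1,2$, and let $\omega=\mathrm e(120^\circ)$. Let $A(G)$ be the mean PCGrad direction over the random orders.

**Step 1 (Linearization).** We claim that, for $g_k=(\omega^k+\xi_k,\zeta_k)$,

$$A(G)=\sum_k\big(p\xi_k+q\omega^{2k}\overline{\xi_k},\ s\zeta_k\big)+O(\|\xi\|^2+\|\zeta\|^2),\qquad p=\tfrac34,\quad q=-\tfrac38,\quad s=\tfrac94.\tag{6}$$

At $\xi=\zeta=0$, both projections are strictly active for every task and order, with successive coefficients $1/2$ and $3/4$. Near this configuration, therefore,

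$$A=\tfrac12\sum_{(i,j,l)}P_lP_jg_i,$$

where the sum runs over the six permutations and $P_j$ projects onto $g_j^\perp$. This map is smooth, and it vanishes at the base configuration by symmetry. We differentiate in $g_0$.

*Radial direction.* Rescaling $g_0$ leaves the projections unchanged. The two terms starting from $g_0$ equal $3/8\pm i\sqrt3/8$, so the derivative is $3/8$.

*Angular direction.* For $g_0=\mathrm e(t)$, with $t$ in radians,

$$\begin{aligned}P_2P_1g_0&=\cos(\tfrac\pi6-t)\cos\tfrac\pi3\ \mathrm e(-\tfrac\pi6),\\ P_0P_2g_1&=\cos\tfrac\pi6\,\cos(\tfrac\pi3-t)\ \mathrm e(\tfrac\pi2+t),\\ P_2P_0g_1&=\cos(\tfrac\pi6-t)\cos(\tfrac\pi3-t)\ \mathrm e(\tfrac{5\pi}6).\end{aligned}$$

Their imaginary parts have derivatives $-1/8$, $3/4$ and $1/2$ at zero. The other three terms are obtained by conjugating and replacing $t$ by $-t$. The derivative of $A$ is thus $9i/8$.

*Second coordinate.* A perturbation $\zeta_0$ leaves the Gram matrix unchanged to first order. It is therefore multiplied by the mean weight of task $0$, which by symmetry is $1+1/2+3/4=9/4$.

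Since $p+q=3/8$ and $p-q=9/8$, this proves the $k=0$ part of (6). Rotation gives the other two parts.

**Step 2 (The objectives).** For $\theta=(z,y)$, introduce the linear coordinates

$$x=z/p+y/s,\qquad\ell=z-y.$$

Let $\kappa=1/p+1/s$ and $b=-p\kappa(2+i)/q$. Let $U(x)=|x|^2/2+\psi(|x|)$, where $\psi$ is smooth, convex and nondecreasing on $[0,\infty)$, has bounded second derivative, and equals $t^4/4$ for $t\le3$. Define

$$J^k(\theta)=\operatorname{Re}(\omega^{-k}z)-\delta\Big[\frac M2|\ell|^2+U(x)+\operatorname{Re}(\omega^{-2k}b\,\ell x)\Big].\tag{7}$$

We first choose $M$ large and then $\delta>0$ small. If $M>|b|^2$, the quadratic form $M|\ell|^2/2+|x|^2/2+\operatorname{Re}(\omega^{-2k}b\ell x)$ is positive definite. Hence every $J^k$ is strongly concave. Its Hessian is bounded.

For holomorphic $F$, the gradient of $\operatorname{Re}F$ in $z$ is $\overline{\partial_zF}$. In the notation of (6), the gradients of (7) thus have

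$$\begin{aligned}\xi_k&=-\delta\big[M\ell+\nabla U/p+\omega^{2k}\,\overline{b(x+\ell/p)}\big],\\ \zeta_k&=-\delta\big[-M\ell+\nabla U/s+\omega^{2k}\,\overline{b(\ell/s-x)}\big],\end{aligned}\tag{8}$$

where $\nabla U=(1+|x|^2)x$ for $|x|\le3$. Substitute (8) into (6) and use $\sum_k\omega^{2k}=0$. Uniformly on compact sets, $A=3\delta Y+O(\delta^2)$, where

$$Y_z=-pM\ell-\nabla U+p\kappa(2+i)(x+\ell/p),\qquad Y_y=sM\ell-\nabla U.$$

**Step 3 (An invariant region).** Put $\sigma=sM\ell-(2+i)x$ and

$$N=\{\tfrac12\le|x|\le2,\ |\sigma|\le\tfrac14\}.$$

Since $(x,\sigma)$ are linear coordinates, $N$ is compact with nonempty interior. On $N$ we have $|sM\ell|\le5$. Differentiating along $Y$ gives

$$\begin{aligned}\dot x&=\kappa\big[(1+i-|x|^2)x+(2+i)\ell/p\big],\\ \dot\sigma&=-(p+s)M\sigma+\kappa(2+i)\,sM\ell-(2+i)\dot x.\end{aligned}$$

Therefore, on $N$ and with constants independent of $M\ge1$,

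$$\operatorname{Re}(\bar x\dot x)=\kappa|x|^2(1-|x|^2)+O(1/M),\qquad\operatorname{Re}(\bar\sigma\dot\sigma)=-(p+s)M|\sigma|^2+O(1).$$

For large $M$, the field $Y$ points strictly inward on each of the faces $|x|=1/2$, $|x|=2$ and $|\sigma|=1/4$. Fix such an $M$. For small $\delta$, the mean direction $A$ also points strictly inward. Lemma 4, applied to $1/4-|x|^2$, $|x|^2-4$ and $|\sigma|^2-1/16$, gives (3).

**Step 4 (No Pareto stationary point).** On $N$,

$$|\nabla U-sM\ell|=\big|(|x|^2-1-i)x-\sigma\big|\ge|x|-|\sigma|\ge\tfrac14.$$

For $\lambda\in\Lambda$, put $\rho=|\sum_k\lambda_k\omega^k|=|\sum_k\lambda_k\omega^{2k}|$. By (8), the two coordinates of $\sum_k\lambda_k\nabla J^k$ have moduli at least

$$\rho-C\delta\qquad\text{and}\qquad\delta\Big(\frac1{4s}-C\rho\Big),$$

where $C$ does not depend on $\delta$, $\lambda$ or $\theta\in N$. Use the first bound when $\rho\ge\sqrt\delta$ and the second otherwise. For small $\delta$, we obtain $\mu\ge\delta/(8s)=\delta/18$ throughout $N$. ∎
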